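# How Weak Must a Confounder Be? Entropy Thresholds for Causal Effect Identification with an Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper bound θ on the entropy of an unobserved confounder can tighten the bounds on a causal effect. When only the treatment and the outcome are observed, the assumption is useless once θ reaches one bit. We determine how large this entropy threshold can be when an instrument is also observed.

We construct data with a binary treatment, generated by a confounder of less than five bits, whose sharp unconstrained bounds are [1/17, 16/17]. Under any constraint θ ≥ 5 the gap is at most (θ+2)/(2 log N), where N+1 is the number of outcomes. In the limit of a continuous outcome, finite entropy alone point-identifies the effect. The rate and its leading constant are optimal.

We then show that overlap restores a threshold that does not depend on the support sizes. If the true confounder has h bits, the worst-case threshold at fixed accuracy is doubly exponential in h.

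## 1 Introduction

Unobserved confounding usually prevents point identification of a causal effect. What remains is an interval, described by Tian and Pearl (2000) for a treatment and an outcome, and by Balke and Pearl (1997) when an instrument is available. Song et al. (2024) and Boushehrian et al. (2026) study instrumental bounds for larger supports. These intervals are often wide, which motivates the use of side information about the confounder.

Geiger et al. (2014) restrict information-theoretic measures of confounding, and Zhang (2024) derives sharp bounds when the marginal distribution of the confounder is known. Jiang, Wei and Kocaoglu (2023) assume only that its entropy is at most θ. They give two convex programs, one over canonical partitions and a smaller one over counterfactual probabilities, and report that the two agree. Jiang and Kocaoglu (2024) extend the approach to instruments. These last two papers are the closest to ours. A related literature asks how much latent entropy is needed to explain the data at all (Kumar et al., 2014; Finkelstein et al., 2021).

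Jiang, Wei and Kocaoglu call the largest θ that still tightens the bounds the *entropy threshold*. Their thresholds never exceed one bit, and they ask for thresholds that grow with the number of observed states. The question matters because an analyst rarely knows the true entropy and must allow a margin. If the threshold lies just above the true entropy, a cautious assumption says nothing.

They suggest combining several queries. We keep a single query and a binary treatment, and add an instrument. We know of no earlier result on how large the threshold can then be. Our contributions are the following.

- We show that a confounder of constant entropy can produce a threshold of order log|Y|. The bound on the gap has the optimal constant, and the entropy used is asymptotically within one bit of the least possible.
- We show that an instrument separates the two convex programs. The canonical partition constraint attains the optimal rate, while the counterfactual constraint is vacuous.
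- We prove that under overlap the worst-case threshold is $2^{2^{\Theta(h)}}$, where h is the true entropy.

## 2 Background and Notation

**Notations.** Logarithms are in base 2, $H_b$ is the binary entropy, and $[n]=\{1,\dots,n\}$. The instrument is W, the treatment is $X\in\{0,1\}$, the outcome is Y, and the confounder is Z. Except in Theorem 3.2, W and Y have finite supports, with $|Y|\ge2$.

**Instrumental model.** The graph is $W\to X\to Y$ with $X\leftarrow Z\to Y$, and Z is independent of W. A *model* of an observed distribution P is a representation

$$P(x,y\mid w)=\sum_z p(z)\,s_w(x\mid z)\,r_x(y\mid z).\tag{1}$$

Fix an outcome value $*$. The *effect* of the model is

$$P(*\mid do(X=1))=\sum_zp(z)\,r_1(*\mid z).$$

Let $\mathrm{LB}_\theta$ and $\mathrm{UB}_\theta$ be the infimum and supremum of the effect over models of P with $H(Z)\le\theta$, and let $\mathrm{gap}_\theta=\mathrm{UB}_\theta-\mathrm{LB}_\theta$. The subscript ∞ means that Z is unrestricted. For every w, the Tian–Pearl inequalities give

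$$P(1,*\mid w)\le \mathrm{LB}_\infty\le\mathrm{UB}_\infty\le 1-P(X=1,Y\ne *\mid w).\tag{2}$$

**Canonical partition.** The response variables are $R_x=(X_w)_w$ and $R_y=(Y_0,Y_1)$. They satisfy $P(x,y\mid w)=\Pr(X_w=x,Y_x=y)$. They can be drawn independently given Z, so

$$I(R_x;R_y)\le H(Z).$$

Replacing Z by $R_y$ preserves both P and the effect. Hence the constraint is vacuous for $\theta\ge2\log|Y|$.

**Definition 2.1.** For ε ≥ 0, the *entropy threshold* $\theta_\varepsilon(P)$ is the infimum of those θ for which P has a model of entropy at most θ and $\mathrm{gap}_\theta\ge\mathrm{gap}_\infty-\varepsilon$.

For ε = 0 this is the sharp-bound version of the threshold of Jiang et al. (2023). Without an instrument, Z = X attains both Tian–Pearl bounds, so $\theta_0\le1$.

## 3 Identifying a Causal Effect with a Loose Entropy Constraint

### 3.1 Two Models of One Distribution

Fix integers q ≥ 2 and d ≥ 1, and put

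$$\Omega=[q]^d,\qquad N=q^d,\qquad \pi_0=\pi=\frac q{q+1},\qquad \pi_1=1-\pi=\frac\pi q .$$

The outcome takes values in $\Omega\cup\{*\}$. The instrument is either a symbol ∅ or a triple $(a_0,a_1,e)\in\Omega^2\times\{0,1\}$. Let $i(y,a)$ be the first position at which the words y and a differ, with $i(a,a)=d+1$.

**The prefix model.** Draw $G\in\{0,1\}$ with $\Pr(G=x)=\pi_x$. Independently, draw a length $J\in[d]$ with $\Pr(J\ge i)=q^{1-i}$ for $i\le d$, and a uniform word V of length J. The confounder is $Z=(G,V)$. The outcome $Y_G$ is a uniform extension of V to a word of Ω, and $Y_{1-G}=*$.

- Under ∅, set X = 1 if G = 1. If G = 0, set X = 1 with probability 1/q.
- Under $(a_0,a_1,e)$, set X = G if V is not a prefix of $a_G$, and X = 1−G if it is. There is one exception. When $V=a_G$ and G = e, set X = G with probability 1/q if G = 0, and with probability 1 if G = 1.

**The comparison model.** The confounder is $(Y_0,Y_1)$. With probability π, these are independent uniform words, and X is assigned as follows.

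- Under ∅, set X = 1 with probability 1/q.
- Under $(a_0,a_1,e)$, set X = e if $(Y_0,Y_1)=(a_0,a_1)$. Otherwise set X = 0 exactly when $i(Y_0,a_0)\le i(Y_1,a_1)$.

With the remaining probability, $Y_0=Y_1=*$. These units are divided between the two treatments so as to match the prefix model.

**Theorem 3.1.** *The two models generate the same distribution P, and the following hold.*

1. *The prefix model has effect π and entropy at most*
$$h_q=H_b(\pi)+\tfrac q{q-1}\big(H_b(1/q)+\log q\big).$$
*In particular, $h_{16}<5$, and $h_q=\log q+o(1)$ as $q\to\infty$.*
2. *The unconstrained bounds are $[\mathrm{LB}_\infty,\mathrm{UB}_\infty]=[1-\pi,\pi]$.*
3. *Every law of $(R_x,R_y)$ that reproduces P and has $I(R_x;R_y)\le\theta$ satisfies*
$$\pi-\frac{\theta+2}{2\log N}\le P(*\mid do(X=1))\le\pi .$$
*The same therefore holds for every model with $H(Z)\le\theta$.*

For example, take q = 16 and outcomes of 100 bits. An analyst who allows θ = 10, twice the true entropy, reduces the gap from about 0.88 to at most 0.06.

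The reason is that the effect can fall below π only if some units have words as both potential outcomes. The data permit such units, but force their response to the instrument to reveal both words almost completely. This costs about 2 log N bits per unit of probability.

Part 3 uses exactly the constraint of the canonical partition program of Jiang et al. (2023). The direct analogue of their counterfactual constraint is $I(Y_x;X\mid W=w)\le\theta$, which holds automatically for θ ≥ 1. Thus, for fixed $\theta\ge h_q$, the gap of the first program tends to zero as d grows, while the gap of the second stays at least 2π−1.

The construction also has a limit with a continuous outcome.

**Theorem 3.2.** *For every q ≥ 2 there is a distribution, with a countable instrument and outcomes in $[q]^{\mathbb N}\cup\{*\}$, whose unconstrained bounds are $[1-\pi,\pi]$. It has a model of entropy $h_q$, and every model with a countable confounder has effect exactly π.*

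### 3.2 Optimality of the Construction

**Proposition 3.3.** *Suppose that a distribution P has a model of entropy at most h, and let θ ≥ h+1. Then*

$$\mathrm{gap}_\theta\ge\min\Big\{1,\frac{\theta-h-1}{2\log|Y|}\Big\}\,\mathrm{gap}_\infty
\qquad\text{and}\qquad
\mathrm{gap}_\theta\ge\mathrm{gap}_\infty-1+2^{-h}.$$

For ε ≤ 1, the first inequality gives

$$\theta_\varepsilon(P)\le2(1-\varepsilon)\log|Y|+h+1$$

for every such P. The distribution of Theorem 3.1 has

$$\theta_\varepsilon(P)\ge 2\Big(1-\varepsilon-\frac2{q+1}\Big)\log N-2 .$$

The leading constants agree as q grows.

By the second inequality, shrinking a gap of 2π−1 to nearly zero at every fixed θ requires $h\ge\log(q+1)-1$. The prefix model uses only 1+o(1) further bits.

## 4 Condition for a Bounded Entropy Threshold

In the prefix model, the confounder and the instrument usually determine the treatment. We now exclude this by the standard overlap condition.

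**Definition 4.1.** A model has *η-overlap* if $s_w(x\mid z)\ge\eta$ for all w, x and z.

We require overlap only of the model that generated the data. The bounds $\mathrm{LB}_\theta$ and $\mathrm{UB}_\theta$ still range over all models of entropy at most θ.

**Theorem 4.2.** *For every ε ∈ (0,1) and η ∈ (0,1/2) there is a constant C with the following property. If P has a model with η-overlap and entropy at most h, then, whatever the sizes of W and Y,*

$$\theta_\varepsilon(P)\le2^{2^{C(h+1)}}.$$

The proof compresses an arbitrary model of P, using the low-entropy model as a codebook. Overlap provides the slack to remove the resulting error, so the compressed model reproduces P exactly. The next theorem shows that both exponentials are necessary.

**Theorem 4.3.** *For every η ∈ (0,1/12] there is c > 0 such that, for all large h, some P has a model with η-overlap and entropy at most h, and*

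$$\mathrm{LB}_\infty\le4\eta,\qquad \mathrm{LB}_\theta\ge1-7\eta\quad\text{for all } h\le\theta\le2^{c2^h}.$$

*In particular, $\theta_\varepsilon(P)\ge2^{c2^h}$ for every ε < 1−11η.*

The two exponentials arise as follows. A confounder of h bits has room for about $2^h$ states, and these can distinguish $K=2^{\Omega(2^h)}$ codewords. A subpopulation of probability about 1/K can then hold $2^K$ states at a cost of two bits. A model with a very different effect must resolve these rare states throughout the population, which costs order K bits.

## 5 Conclusion

The usefulness of an entropy constraint depends strongly on the design. For a binary treatment and a sufficiently large true entropy h, the worst-case thresholds at small fixed ε > 0 are as follows.

| Setting | Worst-case $\theta_\varepsilon$ |
|---|---|
| No instrument | at most 1 |
| Instrument, small fixed overlap | $2^{2^{\Theta(h)}}$ |
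| Instrument, no overlap condition | $2(1-\varepsilon-O(2^{-h}))\log\lvert Y\rvert\pm O(h)$ |

These results concern exactly known distributions. The constructions use large supports and very small probabilities, and we make no finite-sample claim. Large supports cannot be avoided, since taking $Z=R_x$ or $Z=R_y$ gives $\theta_0\le\min\{|W|,2\log|Y|\}$. The best constant C in Theorem 4.2 and the case of many treatment levels remain open.

## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*.
- Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
- Braun, G. and Pokutta, S. (2013). Common information and unique disjointness. *FOCS*.
- Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*.
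- Geiger, P., Janzing, D. and Schölkopf, B. (2014). Estimating causal effects by bounding confounding. *UAI*.
- Jiang, Z. and Kocaoglu, M. (2024). Conditional common entropy for instrumental variable testing and partial identification. *ICML*.
- Jiang, Z., Wei, L. and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. *ICML*. arXiv:2306.13242.
- Kumar, G. R., Li, C. T. and El Gamal, A. (2014). Exact common information. arXiv:1402.0062.
- Li, C. T. and El Gamal, A. (2017). Distributed simulation of continuous random variables. *IEEE Trans. Inf. Theory*.
- Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.
- Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.*
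- Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS*.
- Zhang, Z. (2024). Tight partial identification of causal effects with marginal distribution of unmeasured confounders. *ICML*.

## Appendix A. Proof of Theorem 3.1

Three ingredients have precedents. Prefixes of random length are a form of the dyadic decomposition of Li and El Gamal (2017). The comparison model resembles the independent competing risks of Tsiatis (1975). Deriving information bounds from zero probabilities is familiar from work on common information (Braun and Pokutta, 2013).

**The models agree.** Let $w=(a_0,a_1,e)$. We claim that both models give, for $y\in\Omega$,

$$P(x,y\mid w)=\begin{cases}\pi_x\,q^{1-i(y,a_x)}/N,& y\ne a_x,\\ \mathbf 1\{e=x\}\,\pi/N^2,& y=a_x.\end{cases}\tag{3}$$

In the prefix model, observing (x,y) requires G = x. Given G = x, the word $Y_x$ is uniform and independent of J. If $y\ne a_x$, then X = x exactly when $J\ge i(y,a_x)$, which gives the first line. If $y=a_x$, then X = x only through the exception. This requires e = x and J = d, and $\Pr(J=d)=q/N$. Since $\pi_0/q=\pi_1=\pi/q$, both values of x give $\pi/N^2$.

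In the comparison model, let $i=i(y,a_x)\le d$. For x = 0 the probability is

$$\frac\pi N\Pr\big(i(Y_1,a_1)\ge i\big)=\frac{\pi q^{1-i}}N.$$

For x = 1 it is

$$\frac\pi N\Pr\big(i(Y_0,a_0)>i\big)=\frac{\pi q^{-i}}N=\frac{\pi_1q^{1-i}}N.$$

The pair $(x,a_x)$ is observed exactly when $(Y_0,Y_1)=(a_0,a_1)$ and e = x. This proves (3).

The comparison model shows that the entries in (3) sum to π. The two remaining entries $P(x,*\mid w)$ of the prefix model therefore sum to 1−π, and the units with $Y_0=Y_1=*$ can match them.

Under ∅, assign those units X = 1. Both models then give, for $y\in\Omega$,

$$\begin{aligned}P(0,*\mid\varnothing)&=0,& P(1,*\mid\varnothing)&=1-\pi,\\ P(0,y\mid\varnothing)&=(2\pi-1)/N,& P(1,y\mid\varnothing)&=(1-\pi)/N.\end{aligned}\tag{4}$$

**Part 1.** The effect is $\Pr(G=0)=\pi$, and

$$H(Z)=H_b(\pi)+H(J)+\mathbb E[J]\log q.$$

The variable J is the minimum of d and a geometric variable with mean $\frac q{q-1}$ and entropy $\frac q{q-1}H_b(1/q)$. Truncation increases neither quantity. Numerically, $h_{16}\approx4.95$.

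**Part 2.** Equations (2) and (4) confine the effect to $[1-\pi,\pi]$. The comparison model attains 1−π and the prefix model attains π.

**Part 3.** Let F be the event that both $Y_0$ and $Y_1$ are words, and let $\gamma=\Pr(F)$. By (4), $X_\varnothing=0$ implies $Y_0\ne*$ almost surely. Hence

$$\Pr(Y_1\ne*)\le\Pr(X_\varnothing=1,Y_1\ne*)+\gamma=1-\pi+\gamma.\tag{5}$$

It remains to bound γ, which we may assume positive. Define two sets determined by $R_x$:

$$A=\{a:X_{(a,b,1)}=1\text{ for all }b\},\qquad B=\{b:X_{(a,b,0)}=0\text{ for all }a\}.$$

By (3), $P(0,a\mid(a,b,1))=0$ and $P(1,b\mid(a,b,0))=0$. So $Y_0\in A$ and $Y_1\in B$ almost surely on F. Also by (3), for all $a,b\in\Omega$,

$$\Pr(Y_0=a,\ b\in B)\le P(0,a\mid(a,b,0))\le N^{-2},\tag{6}$$

and symmetrically $\Pr(Y_1=b,\ a\in A)\le N^{-2}$.

Summing over (a,b) shows that |A| and |B| both have conditional mean at most 1/γ given F. By Jensen's inequality,

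$$H(R_y\mid R_x,F)\le\mathbb E\big[\log|A|+\log|B|\ \big|\ F\big]\le2\log(1/\gamma).$$

Inequality (6) also gives $\Pr(R_y=(a,b))\le N^{-2}$, so $H(R_y\mid F)\ge\log(\gamma N^2)$. Since $R_y$ determines F, the chain rule yields

$$\theta\ge\gamma\,I(R_x;R_y\mid F)\ge2\gamma\log N-3\gamma\log(1/\gamma)\ge2\gamma\log N-2 .$$

Together with (5), this proves the claim. ∎

## Appendix B. Proof of Theorem 3.2

Use both models with d = ∞. The instrument is ∅ or a pair $(a_0,a_1)$ of eventually constant words. The exceptions involving e now have probability zero and are dropped.

The calculation of Appendix A shows that, in both models, (x,y) has density $\pi_xq^{1-i(y,a_x)}$ with respect to the uniform measure on words. The entropy $h_q$, the unconstrained bounds and inequality (5) follow as before.

Consider a model with countable Z and a state z with $p(z)>0$. Let $f_x=1-r_x(*\mid z)$, and fix ℓ ≥ 1. For each x, choose $a_x$ to begin with a most likely length-ℓ prefix under $r_x(\cdot\mid z)$. That prefix has probability at least $f_xq^{-\ell}$ under $r_x(\cdot\mid z)$.

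Under $w=(a_0,a_1)$, the observed probability of X = x together with this prefix is at most $\pi_xq^{-2\ell}$. Thus

$$p(z)\,s_w(x\mid z)\,f_x\le\pi_xq^{-\ell}.$$

Summing over x gives $p(z)\min\{f_0,f_1\}\le q^{-\ell}$. Letting ℓ → ∞ shows that $\min\{f_0,f_1\}=0$ for every such z. Hence $\Pr(F)=0$, and by (5) the effect is π. ∎

## Appendix C. Proof of Proposition 3.3

Let λ be the minimum in the first inequality. Take models attaining $\mathrm{LB}_\infty$ and $\mathrm{UB}_\infty$ with confounder $R_y$. Mix each of them, with weight λ, with the given model. Both mixtures reproduce P and have entropy at most $1+h+2\lambda\log|Y|\le\theta$. Their effects differ by $\lambda\,\mathrm{gap}_\infty$.

For the second inequality, let $\bar s(z)=\max_ws_w(1\mid z)$ in the given model. Split each state z into two:

- one of weight $p(z)\bar s(z)$, treated with probability $s_w(1\mid z)/\bar s(z)$;
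- one of weight $p(z)(1-\bar s(z))$, never treated.

States of weight zero are omitted. The split preserves P and adds at most one bit. The never-treated states may be given any value of $Y_1$, so for every z,

$$\mathrm{gap}_\theta\ge p(z)(1-\bar s(z)).$$

By (2), $\mathrm{gap}_\infty\le1-p(z)\bar s(z)$. Subtracting gives $\mathrm{gap}_\infty-\mathrm{gap}_\theta\le1-p(z)$. The most likely state has $p(z)\ge2^{-h}$. ∎

## Appendix D. Proof of Theorem 4.2

Let (p,s,r) be the given model with η-overlap. Call $o=(x,y)$ an *outcome of arm x*, and put $Q(o)=\sum_zp(z)r_x(y\mid z)$. Thus Q has mass one on each arm. When Q(o) > 0, put

$$\beta_o(z)=\frac{p(z)r_x(y\mid z)}{Q(o)},\qquad s_w(o)=\sum_z\beta_o(z)s_w(x\mid z)\ge\eta .$$

Then $P(o\mid w)=Q(o)s_w(o)\le Q(o)$. Outcomes with Q(o) = 0 are never observed.

A *population* is a model whose weights need not sum to one. Its *load* is the right side of (1). For every w, the load sums to the total weight.

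A *channel* $\kappa(t\mid o)$ maps some or all outcomes to random signals t that record the arm of o. Put $Q(t)=\sum_oQ(o)\kappa(t\mid o)$. A state *carries* t if it draws its outcome in that arm with probabilities $Q(o)\kappa(t\mid o)/Q(t)$. Suppose that, for each t, the states carrying t send total weight $Q(t)a_w(t)$ into the arm of t. The resulting load at o is then

$$Q(o)\sum_t\kappa(t\mid o)\,a_w(t).\tag{7}$$

**Lemma D.1.** *Let 0 < γ < η/3 and δ = 3γ/η. Suppose that a population has load*

$$P(o\mid w)-Q(o)\sum_t\kappa(t\mid o)\psi_w(t),$$

*where κ is a channel on all outcomes and $|\psi_w(t)|\le\gamma$. Then P has a model consisting of:*

1. *this population, scaled by 1−δ;*
2. *the states z, with weights $\delta(1-2\eta)p(z)$;*
3. *states $(t_0,t_1)$ carrying one signal from each arm, with weights $\omega Q(t_0)Q(t_1)$ for some ω ∈ (0,1].*

*Proof.* Give the states in part 2 their original outcome laws and the assignment rule $(s_w(x\mid z)-\eta)/(1-2\eta)$. Their load is $\delta(P(o\mid w)-\eta Q(o))$. The load still missing after parts 1 and 2 has the form (7), with

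$$a_w(t)=3\gamma+(1-\delta)\psi_w(t)\in[2\gamma,4\gamma].$$

Let $\bar a_{w,x}$ be the Q-average of $a_w$ over the signals of arm x. The total missing weight is $\omega=\bar a_{w,0}+\bar a_{w,1}$. It equals one minus the weight of parts 1 and 2, so it does not depend on w.

Let state $(t_0,t_1)$ choose arm x with probability

$$\big(a_w(t_x)-a_w(t_{1-x})+\bar a_{w,1-x}\big)/\omega .$$

These two numbers are nonnegative and sum to one. Summing over $t_{1-x}$ shows that the states carrying $t_x$ send weight $Q(t_x)a_w(t_x)$ into arm x. By (7), this supplies the missing load. ∎

Fix any target model of P. We construct a model of the claimed entropy whose effect is within ε/2 of the target's. Applying this to the two extreme effects proves the theorem. Set

$$\zeta=\frac{\varepsilon\eta}{60},\quad k=\big\lceil2^{(h+1)/\zeta^2}\big\rceil,\quad \Lambda=4\Big(1+\frac k\zeta\Big)^k,\quad K=\frac\Lambda{\zeta^2},\quad L=\Big\lceil\frac{K^2}{\eta^2}\Big\rceil .$$

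**Step 1: grouping the outcomes.** Call z *light* if $p(z)<1/k$. The light states have total weight at most $h/\log k\le\zeta^2$. By Markov's inequality, the outcomes whose posterior $\beta_o$ puts more than ζ on light states have Q-mass at most 2ζ.

Sort the other outcomes with Q(o) > 0 into classes by three criteria: the arm, whether $y=*$, and the integers $\lfloor k\beta_o(z)/\zeta\rfloor$ for the at most k non-light states z. There are at most Λ classes. Two posteriors in the same class are within 3ζ in $\ell_1$ distance.

Keep the classes c with $Q(c)\ge\zeta/\Lambda$ and call their outcomes *regular*. All other outcomes are *exceptional*, and these have Q-mass at most 3ζ. For a kept class c of arm x, let $\beta_c$ be the Q-average of its posteriors. Then

$$\|\beta_o-\beta_c\|_1\le3\zeta\quad(o\in c),\qquad P(c\mid w)=Q(c)\sum_z\beta_c(z)s_w(x\mid z).$$

The signal of a regular outcome is its class. The signal t of an exceptional outcome with Q(o) > 0 consists of its arm x, the indicator of $y=*$, and L independent samples $z_1,\dots,z_L$ from $\beta_o$. Sampling in this way is the idea behind Maurey's empirical method. Given o, the average

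$$\hat s_w(t)=\frac1L\sum_{l=1}^Ls_w(x\mid z_l)$$

has mean $s_w(o)$ and standard deviation at most η/K.

**Step 2: compressing the target.** Regard the target as a population of units, each with one outcome in each arm. Let $Q'(o)$ be the weight of the units having outcome o. Call an exceptional outcome *inflated* if $Q'(o)>KQ(o)$. Since Q′ has total mass 2, the inflated outcomes have Q-mass at most 2/K.

Delete the units whose outcomes are both exceptional. They show an exceptional outcome in either arm, so their weight is at most 3ζ.

In each remaining unit, label each non-inflated outcome by its signal. Label an inflated outcome only by the indicator of $y=*$. That label produces $*$ if the indicator is one, and a fixed other value otherwise. Thus every unit keeps the truth value of $Y_1=*$.

Under w, a unit first chooses an arm as in the target, independently of the sampling of its signals. Let o be its original outcome in that arm.

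- If o is regular, the unit stays.
- If o is inflated, the unit switches arms.
- Otherwise o has a sampled signal t, and the unit switches with probability $(1-\hat s_w(t)/s_w(o))_+$.

The weight that switches is at most 2/K in the second case. In the third case it is at most 1/K, because $s_w(o)\ge\eta$. Every switching unit lands on a regular outcome, and $3/K\le3\zeta Q(c)$ for every kept class c. Hence the units labelled c send weight

$$P(c\mid w)+b_w(c)Q(c),\qquad 0\le b_w(c)\le3\zeta,$$

into the arm of c. The units labelled with a sampled signal t send at most

$$\sum_oP(o\mid w)\,\kappa(t\mid o)\,\frac{\hat s_w(t)}{s_w(o)}=Q(t)\hat s_w(t)$$

into the arm of t. Inflated labels send nothing.

Merge all units with the same pair of labels into one state, which carries those labels and uses their average assignment rule. The weights sent are unchanged.

**Step 3: filling the exceptional outcomes.** For each sampled signal t, add a state of weight Q(t). It carries t and draws its outcome in the other arm from Q. Let it send just enough weight into the arm of t to bring the total for t to $Q(t)\hat s_w(t)$, and let it send the rest into the other arm.

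By (7), the sampled signals now give load exactly $P(o\mid w)$ at every exceptional o. The rest of the added weight contributes $u_{w,x}Q(o)$ at every outcome o of arm x, where $0\le u_{w,x}\le3\zeta$. So $P(o\mid w)$ minus the total load equals

$$\begin{cases}Q(o)\Big[\sum_z(\beta_o-\beta_c)(z)\,s_w(x\mid z)-b_w(c)-u_{w,x}\Big],&o\in c\text{ regular},\\[2pt] -Q(o)\,u_{w,x},&o\text{ exceptional}.\end{cases}\tag{8}$$

**Step 4: removing the error.** Define a second channel and a function $\psi_w$ as follows.

- An exceptional outcome reports only its arm x, with $\psi_w=-u_{w,x}$.
- A regular $o\in c$ reports $(c,z,\sigma)$ with probability $|\beta_o(z)-\beta_c(z)|/(3\zeta)$, where σ is the sign of the difference. Here $\psi_w=3\zeta\sigma s_w(x\mid z)-b_w(c)-u_{w,x}$.
- With the remaining probability it reports only c, with $\psi_w=-b_w(c)-u_{w,x}$.

By (8), Lemma D.1 applies with γ = 9ζ and δ = 27ζ/η. We obtain an exact model of P. A part of it, of weight at least $(1-\delta)(1-3\zeta)$, consists of target units with the truth value of $Y_1=*$ unchanged. The two effects therefore differ by at most $\delta+3\zeta\le\varepsilon/2$.

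**Step 5: bounding the entropy.** Each final state is described by a header, from a set of size $O(\Lambda^2)$, followed by a list of original states z. The header determines the length of the list. By Gibbs' inequality, the entropy is at most $O(\log\Lambda)$ plus the expected sum of $\log(1/p(z))$ over the list. Note that

$$\sum_oQ(o)\sum_z\beta_o(z)\log\frac1{p(z)}=2H(p)\le2h .$$

The contributions to the expected sum are bounded as follows.

- The states of Step 2 contribute at most 2KLh, since $Q'\le KQ$ on the sampled outcomes.
- The states of Step 3 contribute at most 2Lh.
- Part 2 of the lemma contributes at most h.
- Part 3 contributes at most $4h/(3\zeta)$, since $|\beta_o-\beta_c|\le\beta_o+\beta_c$.

The entropy is thus $O_{\varepsilon,\eta}(\Lambda^3(h+1))$. Since $\log\Lambda=O(k\log(k/\zeta))$, this is at most $2^{2^{C(h+1)}}$ for a suitable $C=C(\varepsilon,\eta)$. ∎

## Appendix E. Proof of Theorem 4.3

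**Parameters.** Put

$$m=\lceil2/\eta\rceil,\quad n=\lfloor2^{h-2}/m\rfloor,\quad K=\lceil\exp(\eta^2n/2)\rceil,\quad M=2^K,\quad\alpha=1-4\eta,\quad\lambda=\alpha/K .$$

Take h large enough that λ ≤ η. By Hoeffding's inequality, at most a fraction $\exp(-\eta^2n/2)$ of $[m]^n$ agrees with a given word in more than ηn positions. The greedy Gilbert–Varshamov argument therefore gives words $c^1,\dots,c^K$, any two of which agree in at most ηn positions.

The outcomes are $[M]\cup\{*\}$. The instrument values are the pairs $w=(a,D)$ with $a\in[K]$, $D\subseteq[M]$ and $|D|\le\eta M$. Given D, put $u_j=\eta$ for $j\in D$ and $u_j=1-\eta$ otherwise.

**The generating model.** There are two groups of units.

- With probability 1−λ, draw $Y_0\in[K]$ and $i\in[n]$ uniformly and independently. Let $Z=(i,c^{Y_0}_i)$ and $Y_1=*$. Treat with probability 1−3η if the symbol in Z equals $c^a_i$, and with probability η otherwise.
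- With probability λ, let $Z=Y_1=j$ be uniform on [M], and let $Y_0$ be independent and uniform on [K]. Treat with probability $u_j$.

Treatment depends only on (w,Z). So this has the form (1), with $r_x(\cdot\mid z)$ the conditional law of $Y_x$. It has η-overlap, and its entropy is at most $1+\log(mn)+\lambda K\le h$. Its distribution satisfies

$$P(1,j\mid w)=\frac{\lambda u_j}M,\qquad K\,P(0,y\mid w)\in\begin{cases}[2\eta,4\eta],&y=a,\\ [\alpha,1],&y\in[K]\setminus\{a\}.\end{cases}\tag{9}$$

Indeed, for y = a the value lies between $3\eta(1-\lambda)$ and $3\eta+\lambda$. For the other $y\in[K]$ it is at least $(1-\lambda)(1-\eta)^2\ge\alpha$. No outcome outside [K] occurs with X = 0.

**The unconstrained bound.** Give weight α to units with $(Y_0,Y_1)$ uniform on $[K]\times[M]$. Treat such a unit with probability $u_{Y_1}$ if $Y_0=a$, and never otherwise. These units reproduce $P(1,j\mid w)$ exactly. They put α/K on (0,y) for $y\in[K]\setminus\{a\}$, and at most 2η/K on (0,a).

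By (9), the amount still missing at each (0,y) with $y\in[K]$ lies in $[0,4\eta/K]$. Give the remaining weight 4η to units with $Y_0$ uniform on [K] and $Y_1=*$, and let them supply it. The last entry, $P(1,*\mid w)$, then matches by normalization. Hence $\mathrm{LB}_\infty\le4\eta$.

**The constrained bound.** Consider any model of P with $H(Z)\le\theta$. Let $g(z)=r_1([M]\mid z)$ and $R=\lfloor\eta M/2\rfloor-1$, and let S be the set of states with $p(z)\ge1/R$. Then $|S|\le R$, and the states outside S have weight at most $\theta/\log R$.

Consider the polytope of vectors $v\in[0,1]^M$ satisfying

$$\sum_jv_j=\frac{\eta M}2,\qquad\sum_jv_j\,r_1(j\mid z)=\frac\eta2\,g(z)\quad(z\in S).$$

It contains the constant vector η/2, so it has a vertex. There are at most R+1 equations, so a vertex has at most R+1 fractional coordinates. Its support D therefore satisfies $|D|\le\eta M$, and $r_1(D\mid z)\ge\eta g(z)/2$ for all $z\in S$.

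For every a, with $w=(a,D)$, equation (9) now gives

$$\sum_{z\in S}p(z)g(z)s_w(1\mid z)\le\frac2\eta\,P(X=1,Y\in D\mid w)\le2\lambda\eta\le\frac{2\eta}K .$$

Partition the outcomes into sets $A_1,\dots,A_K$ with $A_a\cap[K]=\{a\}$. Splitting according to the treatment received under $w=(a,D)$ gives

$$\sum_{z\in S}p(z)g(z)\,r_0(A_a\mid z)\le\frac{2\eta}K+P(X=0,Y\in A_a\mid w)\le\frac{6\eta}K .$$

Summing over a and adding the states outside S, we obtain

$$1-P(*\mid do(X=1))=\sum_zp(z)g(z)\le6\eta+\frac\theta{\log R}.$$

For large h we have $\log R\ge K/2$, so the right side is at most 7η whenever $\theta\le\eta K/2$. Finally, $\eta K/2\ge2^{c2^h}$ for some $c=c(\eta)>0$ and all large h. ∎
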